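\documentclass[final,nopreprintline]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BM}{\mathbf{B}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Berr}{B_{\mathrm{err}}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{From Training Loss to Sampling Error: A Short Proof of the End-to-End Bound for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang, Jiang and Wu bounded the total variation error of a discretized diffusion sampler with a trained ResNet score by a sum of truncation, discretization, generalization and training errors. We give a short proof of their bound. Given the data point, the reversed forward process is a run of the Euler--Maruyama sampler with shifted noise, and the energy of the shift is controlled by the denoising loss on the time grid. One change of measure and one Chernoff bound on a finite net then finish the proof. The argument needs fewer hypotheses. It also improves the rates $h^{1/4}$ in the step size and $S^{-1/4}$ in the sample size to $h^{1/2}$ and $(\ln S/S)^{1/2}$. We further observe that the original hypotheses cannot hold when the forward process starts exactly at the data point. Our proof does not use this fact, and it covers noisy starts, such as early stopping, for which its hypotheses do hold.
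\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A diffusion model \cite{ho2020,song2021sde} learns to produce samples from a distribution that is known only through examples. It is built from two processes.
\begin{itemize}
\item Forward process. A stochastic differential equation (SDE) adds noise to a data point. A network is trained to predict the score of the noisy state.
\item Backward process. A numerical scheme starts from noise and uses the trained network to run the SDE in reverse.
\end{itemize}

An end-to-end guarantee bounds the error of the generated distribution in terms of the training loss. Huang, Jiang and Wu \cite[Theorem~4.9]{hjw} gave such a guarantee for a general Lipschitz drift and a ResNet score. Their proof takes both stages through continuous time. It compares the training loss with three continuous-time losses in turn. It compares the sampler with a learned SDE, and that SDE with the true reverse process.

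The training loss and the sampler use the same time grid, however, and they can be compared directly. This gives a proof with two parts.
\begin{itemize}
\item On the learning side, we compare the \emph{square roots} of the population and empirical grid losses. A Chernoff bound on a single net suffices. It replaces the symmetrization, McDiarmid inequalities and Dudley integral of \cite{hjw}.
\item On the sampling side, we condition on the data point and shift the noise of the sampler so that it retraces the forward path. We apply Girsanov's theorem once. The learned SDE, the continuous-time losses, the marginal score and the two weak-limit arguments on path space are no longer needed.
\end{itemize}
Together these give an inequality that is stronger, term by term, than that of \cite{hjw}. Remark~\ref{rem:relation} gives the exact relation, including three slips in the original constants and a defect in the original hypotheses.

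Section~\ref{sec:related} discusses earlier work and the origin of the tools. Section~\ref{sec:model} sets up the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conclusion} concludes. The appendix contains the routine a priori estimates.

\textbf{Notations}: We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The modulus of continuity of a function $\varphi$ on $[0,T]$ is $\omega_\varphi(h)=\sup_{|t-r|\le h}|\varphi(t)-\varphi(r)|$. Total variation is $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, so Pinsker's inequality reads $\TV(\mu,\nu)\le\sqrt{\KL(\mu\|\nu)/2}$ \cite[Lemma~2.5]{tsybakov}.

\section{Related Works}
\label{sec:related}

The statement we prove, its setting and the a priori estimates of Lemma~\ref{lem:apriori} come from \cite{hjw}. We know of no other proof of that statement. The individual tools below are known, and our contribution is the shorter route through them.

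\subsection{Change of Measure for Diffusion Samplers}
Chen et al.\ \cite{chen2023sampling} compare a discretized sampler directly with the true reverse process, taking all expectations under the latter. We follow them in this. Since Novikov's condition may fail, they use an approximation argument based on lower semicontinuity of relative entropy, and \cite{hjw} carries out that argument twice. Chen, Lee and Lu \cite{chen2023improved} use an interpolation argument instead.

We use the bound on a shifted Brownian motion by the energy of the shift. This bound goes back to F\"ollmer. Its proof by stopping appears in Lehec \cite[Proposition~1]{lehec} and in Butkovsky, Kulik and Scheutzow \cite[Theorem~A.2]{bks}. In total variation the stopping can be removed in one line, and Gupta et al.\ \cite{gupta} use a related stopping device for diffusion samplers. Conditioning on the data point to obtain the denoising loss is the idea behind the variational bounds of \cite{ho2020,song2021ml}.

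\subsection{Generalization of Score Matching}
Finite covers combined with Bernstein-type inequalities are standard in score estimation \cite{oko,chen2023score}. Closest to us is Zhu \cite{zhu}, who trains on the sampling grid and treats the whole grid loss of a data point as one random variable. That work concerns empirical risk minimizers, the Ornstein--Uhlenbeck process and H\"older densities. Dupuis et al.\ \cite{dupuis} also relate the sampling error to the generalization gap of the denoising loss. The square-root form of the Chernoff bound that we use is due to Okamoto \cite{okamoto} in the binomial case.

\section{Score-based diffusion models}
\label{sec:model}

\subsection{Forward SDE and its conditional time reversal}
Let $y\sim\pdata$ be a data point in $\R^d$. The forward process solves
\begin{equation}
\mathrm{d}x_t=f(t,x_t)\dd t+g(t)\dd\BM_t,\qquad 0\le t\le T,
\label{eq:forward}
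\end{equation}
where $g$ is scalar and the Brownian motion $\BM$ is independent of $(y,x_0)$. In \cite{hjw} the initial state is $x_0=y$. We also allow $x_0$ to be a noisy copy of $y$.

Let $\Pb_y$ and $\E_y$ denote probability and expectation given $y$. Let $p(t,\cdot|y)$ be the law of $x_t$ given $y$, and let $p(t,\cdot)$ be its unconditional law. Thus $p(0,\cdot)=\pdata$ when $x_0=y$. The conditional score is
\[
c(t,x|y)=\nabla_x\ln p(t,x|y).
\]

We use the time reversal theorem of Haussmann and Pardoux \cite[Theorem~2.1]{hp} in the following form. Suppose that $f$ is Lipschitz and of linear growth in $x$, uniformly in $t$, and that $g$ is continuous and nowhere zero. Suppose also that $p(t,\cdot|y)$ is a density, and that it and its spatial gradient are square integrable on $[0,T]\times O$ for every bounded open set $O$. Then, under $\Pb_y$, the process $\bar x_t=x_{T-t}$ satisfies
\begin{equation}
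\mathrm{d}\bar x_t=\big[-f(T-t,\bar x_t)+g^2(T-t)\,c(T-t,\bar x_t|y)\big]\dd t+g(T-t)\dd\bar\BM_t,\qquad 0\le t<T,
\label{eq:reverse}
\end{equation}
where $\bar\BM$ is a Brownian motion for the filtration of $\bar x$.

\begin{example}[Early stopping]
\label{ex:ou}
Let $f(t,x)=\varphi(t)x$ with $\varphi$ continuous. Let $x_0=m_0y+\sigma\xi$, where $\sigma>0$ and $\xi$ is an independent standard Gaussian vector. This describes an Ornstein--Uhlenbeck process observed from a positive time onward. Then $p(t,\cdot|y)=\mathcal N(m(t)y,v(t)I_d)$ with $m,v\in C^1([0,T])$ and $v>0$, so $c(t,x|y)=(m(t)y-x)/v(t)$. Assumptions (A2) and (A4) below hold with $\alpha=\varphi$ and $\gamma(t)=t$.
\end{example}

\subsection{Training loss and sampler}
Fix $N,S\ge1$, and put $h=T/N$ and $t_k=kh$. Let $s_\Theta$ be a score network with parameter $\Theta\in\Omega_\Theta$. With the weight $\lambda=g^2$, the denoising loss of one data point is
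\begin{equation}
\ell(\Theta;y)=\frac hT\sum_{k=0}^{N-1}g^2(t_k)\,\E_y\big|s_\Theta(t_k,x_{t_k})-c(t_k,x_{t_k}|y)\big|^2 .
\label{eq:loss}
\end{equation}
For independent samples $y_1,\dots,y_S$ from $\pdata$, set
\[
\ell_N(\Theta)=\int\ell(\Theta;y)\,\pdata(\mathrm{d}y),\qquad
\ell_{N,S}(\Theta)=\frac1S\sum_{i=1}^S\ell(\Theta;y_i),\qquad
\ell^*_{N,S}=\inf_{\Omega_\Theta}\ell_{N,S}.
\]
The training loss $\ell_{N,S}$ is the one written $\ell^{\rm DSM}_{N,S}$ in \cite{hjw}.

The Euler--Maruyama sampler draws $\check x_0$ from a prior $\pi$ and, for $0\le j<N$, sets
\begin{equation}
\check x_{j+1}=\check x_j+h\big[-f(T-t_j,\check x_j)+g^2(T-t_j)\,s_\Theta(T-t_j,\check x_j)\big]+\int_{t_j}^{t_{j+1}}g(T-t)\dd\BM_t .
\label{eq:sampler}
\end{equation}
Let $Q_\Theta$ be the Markov kernel from $\check x_0$ to $\check x_N$. The generated distribution is $\pi Q_\Theta$.

\section{Main results: Learning and sampling errors}
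\label{sec:main}

\subsection{Assumptions and preliminary results}

\textbf{Neural network parameterization.} As in \cite{hjw}, $s_\Theta(t,x)=z^L$, where
\[
z^0=x,\qquad z^l=z^{l-1}+W^l\psi\big(V^lz^{l-1}+U^l\mathbf e(t)\big),\quad 1\le l\le L .
\]
The activation $\psi$ acts coordinatewise, $\mathbf e:[0,T]\to\R^{n_{\mathbf e}}$ is a time embedding, and the hidden width is $n$. The parameter $\Theta=(U^l,V^l,W^l)_{l\le L}$ has dimension $D=Ln(2d+n_{\mathbf e})$. Its norm is $\|\Theta\|=\max_l\max\{|U^l|,|V^l|,|W^l|\}$.

\textbf{Assumptions.} The following conditions hold for all $t,r\in[0,T]$, all $x,\tilde x\in\R^d$ and all $y$ in the support of $\pdata$. The constants are positive, and $\alpha,\gamma$ are continuous functions on $[0,T]$.
\begin{itemize}
\item[(A1)] $|y|\le R$ and $\E_y|x_0|^2\le R^2$.
\item[(A2)] The drift satisfies $|f(t,x)|\le C_f(1+|x|)$ and
\[
|f(t,x)-f(t,\tilde x)|\le C_f|x-\tilde x|,\qquad |f(t,x)-f(r,x)|\le C_f|x|\,\omega_\alpha(|t-r|).
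\]
\item[(A3)] $g$ is continuous and nowhere zero.
\item[(A4)] $p(t,\cdot|y)$ is a positive $C^1$ density, $|c(t,x|y)|\le C_p(1+|x|+|y|)$, and
\begin{align*}
|c(t,x|y)-c(t,\tilde x|y)|&\le C_p|x-\tilde x|,\\
|c(t,x|y)-c(r,x|y)|&\le C_p(1+|x|+|y|)\,\omega_\gamma(|t-r|).
\end{align*}
\item[(A5)] $\Omega_\Theta=\{\Theta:\|\Theta\|\le B_\Theta\}$.
\item[(A6)] $\mathbf e$ and $\psi$ are Lipschitz with constants $\Lip_{\mathbf e}$ and $\Lip_\psi$, and $\psi(0)=0$.
\end{itemize}
For $x_0=y$, all of these are among the hypotheses of \cite[Theorem~4.9]{hjw}. That theorem also has conditions on the marginal score and a domination condition, which we do not need.

Put $b_g=\min|g|$, $B_g=\max|g|$, $B_\lambda=B_g^2$, $B_{\mathbf e}=\max|\mathbf e|$ and $a=L\,\Lip_\psi B_\Theta^2$. Since (A2) persists when $C_f$ is increased, we take $C_f\ge\max\{1,\sqrt d\,B_g\}$. To make the comparison with \cite{hjw} direct, we keep its constants:
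\begin{align*}
B_{x,2}&=(1+R^2)e^{12C_f^2T}, & \Lip_{x,2}&=8C_f^2(T+1)(1+B_{x,2})e^{12C_f^2T},\\
B_{s,2}&=2(B_{x,2}+a^2B_{\mathbf e}^2)e^{2a}, & C_{s,2}&=8L^2\Lip_\psi^2B_\Theta^2(B_{s,2}+B_{\mathbf e}^2)e^{2a},\\
C_1&=C_p\sqrt{3(1+B_{x,2}+R^2)}, & C_2&=\sqrt{\Lip_{x,2}(2e^{2a}+C_p^2)},\\
C_3&=2a\,\Lip_{\mathbf e}\,e^a, & \Berr&=2B_{s,2}+2C_1^2 .
\end{align*}
For fixed $y$ we abbreviate
\[
f_t=f(t,x_t),\qquad c_t=c(t,x_t|y),\qquad s^\Theta_t=s_\Theta(t,x_t),\qquad \|Z\|_y=(\E_y|Z|^2)^{1/2}.
\]

\begin{lemma}[A priori estimates]
\label{lem:apriori}
Assume (A1)--(A6), and let $\Theta,\tilde\Theta\in\Omega_\Theta$.
\begin{itemize}
\item[(i)] For all $t,r\in[0,T]$,
\[
\|s^\Theta_t\|_y^2\le B_{s,2},\qquad \|c_t-s^\Theta_r\|_y^2\le\Berr,\qquad \|s^\Theta_t-s^{\tilde\Theta}_t\|_y\le\sqrt{C_{s,2}}\,\|\Theta-\tilde\Theta\| .
\]
\item[(ii)] If $r,t,t'$ lie in a subinterval of $[0,T]$ of length $h$, then
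\begin{align*}
\|f_t-f_{t'}\|_y&\le\Delta_f:=C_f\Big(\tfrac12\sqrt{\Lip_{x,2}\,h}+\sqrt{B_{x,2}}\,\omega_\alpha(h)\Big),\\
\|c_t-c_r\|_y+\|s^\Theta_{t'}-s^\Theta_r\|_y&\le\Delta_s:=C_1\omega_\gamma(h)+\tfrac{\sqrt6}{4}C_2\sqrt h+\tfrac12C_3h .
\end{align*}
\end{itemize}
\end{lemma}
The proof, by Gr\"onwall's inequality, is in the appendix.

\subsection{Learning perspective}
\label{sec:learning}
Let $K=8B_\Theta\sqrt{C_{s,2}/\Berr}$. For $\delta\in(0,1)$, define
\begin{equation}
\varepsilon_S=\min\bigg\{1,\ \min_{\eta>0}\bigg(\eta+\sqrt{\frac DS\ln\Big(1+\frac K{2\eta}\Big)}\bigg)+\sqrt{\frac{\ln(1/\delta)}S}\bigg\}.
\label{eq:epsS}
\end{equation}

\begin{lemma}[Generalization of the root loss]
\label{lem:learning}
Assume (A1)--(A6). With probability at least $1-\delta$, every $\Theta\in\Omega_\Theta$ satisfies
\[
\sqrt{\ell_N(\Theta)}\le\sqrt{\ell_{N,S}(\Theta)}+\sqrt{B_\lambda\Berr}\;\varepsilon_S .
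\]
\end{lemma}

\subsection{Sampling perspective}
\label{sec:sampling}
Define
\begin{equation}
\varepsilon_N=\frac{\Delta_f+2B_g\sqrt{B_{s,2}}\,\omega_g(h)}{b_g}+\sqrt{\Berr}\,\omega_g(h)+B_g\min\big\{\Delta_s,\sqrt{\Berr}\big\}.
\label{eq:epsN}
\end{equation}

\begin{lemma}[The grid loss controls the sampler]
\label{lem:sampling}
Assume (A1)--(A6). For every $\Theta\in\Omega_\Theta$ and every $y$ in the support of $\pdata$,
\[
\TV\big(p(T,\cdot|y)Q_\Theta,\ p(0,\cdot|y)\big)\le\frac{\sqrt T}2\Big(\sqrt{\ell(\Theta;y)}+\varepsilon_N\Big).
\]
\end{lemma}

The two lemmas give part (i) of the main theorem at once. Part (ii) is the bound of \cite{hjw}, and we obtain it by weakening part (i).

\begin{theorem}[Sampling error]
\label{thm:main}
Assume (A1)--(A6), and let $\delta\in(0,1)$. With probability at least $1-\delta$, both of the following hold for all $\Theta\in\Omega_\Theta$.
\begin{itemize}
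\item[(i)] The generated distribution satisfies
\begin{equation}
\TV\big(\pi Q_\Theta,p(0,\cdot)\big)\le\TV\big(\pi,p(T,\cdot)\big)+\frac{\sqrt T}2\Big(\varepsilon_N+\sqrt{B_\lambda\Berr}\,\varepsilon_S+\sqrt{\ell_{N,S}(\Theta)}\Big).
\label{eq:sharp}
\end{equation}
\item[(ii)] In particular,
\begin{equation}
\begin{aligned}
\TV\big(\pi Q_\Theta,p(0,\cdot)\big)\le{}&\TV\big(\pi,p(T,\cdot)\big)\\
&+C_8\Big(\omega_\alpha(h)+\omega_g(h)+\sqrt{\omega_{g^2}(h)}+\sqrt{\omega_\gamma(h)}\Big)+C_9h^{1/4}\\
&+\frac{\sqrt{TB_\lambda C_4}}{4S^{1/4}}+\frac{\sqrt{3TB_\lambda\Berr}}4\Big(\frac{2\ln(4/\delta)}S\Big)^{1/4}\\
&+\sqrt{\frac T2\big(\ell_{N,S}(\Theta)-\ell^*_{N,S}\big)}+\sqrt{\frac{T\ell^*_{N,S}}2}.
\end{aligned}
\label{eq:hjw}
\end{equation}
\end{itemize}
Here $C_4=4\sqrt{2D}\,\Berr\Psi(K)$ with $\Psi(K)=\sqrt{\ln(1+K)+K\ln(1+1/K)}$, and
\begin{gather*}
C_5=\frac{4TC_f^2\Lip_{x,2}}{b_g^2},\qquad C_6=\frac{4TC_f^2B_{x,2}}{b_g^2},\qquad C_7=\frac{16TB_g^2B_{s,2}}{b_g^2},\\
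C_8=\max\bigg\{\sqrt{\frac{C_6}2},\ \sqrt{\frac{C_7}2},\ \frac{\sqrt{TB_\lambda C_1}\,(6\Berr)^{1/4}}2,\ \frac{\sqrt{T\Berr}}2\bigg\},\\
C_9=\frac{\sqrt{TB_\lambda}\,(6\Berr)^{1/4}}4\Big(\sqrt{C_2}+\sqrt{C_3}\,h^{1/4}\Big)+\sqrt{\frac{C_5}2}\,h^{1/4}.
\end{gather*}
\end{theorem}

\begin{remark}[Rates]
For a fixed model, $\varepsilon_N=O\big(h^{1/2}+\omega_\alpha(h)+\omega_g(h)+\omega_\gamma(h)\big)$. Taking $\eta=S^{-1/2}$ gives $\varepsilon_S=O\big(\sqrt{(D\ln S+\ln(1/\delta))/S}\big)$. So the passage from relative entropy to total variation does not force the exponents $1/4$ in \eqref{eq:hjw}. As in \cite{hjw}, the training term contains the irreducible part of the denoising loss and need not tend to zero.
\end{remark}

\begin{remark}[Comparison with the original statement]
\label{rem:relation}
For $x_0=y$, inequality \eqref{eq:hjw} is that of \cite[Theorem~4.9]{hjw}. Our $C_5,C_6,C_7$ are no larger than the constants there, which use the larger moment bounds of the learned SDE. The other constants have the same formulas, apart from three repairs.
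\begin{itemize}
\item We take $C_f\ge\max\{1,\sqrt d\,B_g\}$, whereas \cite{hjw} takes $C_f\ge B_g$. The latter does not ensure $\E|x_t|^2\le B_{x,2}$. For instance, $f=0$ and $g=C_f=1$ give $\E|x_T|^2\ge dT$.
\item The constant $\Berr$, called $B_{\rm score\_err}$ in \cite{hjw}, is printed there with $C_p$. Squaring the growth bound in (A4) gives $C_p^2$.
\item The last entry of $C_8$ is printed with an extra factor $\sqrt{B_\lambda}$. This only weakens the bound if $B_\lambda\ge1$. The estimate from which the entry is derived, \cite[Lemma~4.5]{hjw}, has no such factor.
\end{itemize}
There is also a defect in the hypotheses. When $x_0=y$, the conditional score blows up as $t\downarrow0$, and no model satisfies (A1)--(A4); see Lemma~\ref{lem:empty}. Read literally, the printed theorem is therefore true even with its unrepaired constants, but vacuously so. This is why we allow a noisy start. The proof of Theorem~\ref{thm:main} never uses Lemma~\ref{lem:empty}, and it applies to Example~\ref{ex:ou} with any compactly supported $\pdata$.
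\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of the result in Section~\ref{sec:learning}}

\begin{proof}[Proof of Lemma~\ref{lem:learning}]
\textbf{Step 1}. Let $\bar Z$ be the average of $S$ independent copies of a random variable with values in $[0,1]$ and mean $m^2$, where $m\ge0$. We prove Okamoto's bound
\begin{equation}
\Pb\big(\sqrt{\bar Z}<m-\tau\big)\le e^{-S\tau^2},\qquad\tau>0 .
\label{eq:okamoto}
\end{equation}
We may assume $q=m-\tau>0$. Put $\theta=\tau/q$. For $z\in[0,1]$, convexity gives $e^{-\theta z}\le1-(1-e^{-\theta})z\le1-\theta z/(1+\theta)$. Markov's inequality for $e^{-\theta S\bar Z}$ then yields
\[
\Pb(\bar Z<q^2)\le\exp\Big(S\theta q^2-\frac{S\theta m^2}{1+\theta}\Big)=\exp(S\tau q-S\tau m)=e^{-S\tau^2}.
\]

\textbf{Step 2}. Put $b=B_\lambda\Berr$. By Lemma~\ref{lem:apriori}(i), $\ell(\Theta;y)/b\in[0,1]$. This settles the case $\varepsilon_S=1$. Otherwise, let $\eta$ attain the inner minimum in \eqref{eq:epsS}.

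Both $\sqrt{\ell_N/b}$ and $\sqrt{\ell_{N,S}/b}$ are weighted $L^2$ norms of $s_\Theta-c$. By the triangle inequality and Lemma~\ref{lem:apriori}(i), they are Lipschitz in $\Theta$ with constant $\sqrt{C_{s,2}/\Berr}=K/(8B_\Theta)$.

Take a maximal $\rho$-separated subset of $\Omega_\Theta$, where $\rho=4B_\Theta\eta/K$. It is a $\rho$-net. The open balls of radius $\rho/2$ about its points are disjoint, so by comparing volumes it has at most $M=(1+K/(2\eta))^D$ points. Apply \eqref{eq:okamoto} at each of them with $\tau^2=\ln(M/\delta)/S$. With probability at least $1-\delta$,
\[
\sqrt{\ell_N/b}\le\sqrt{\ell_{N,S}/b}+\tau
\]
on the whole net. Moving from any $\Theta$ to a nearest net point changes each square root by at most $\eta/2$. Since $\eta+\tau\le\varepsilon_S$, the lemma follows.
\end{proof}

\subsection{Proof of the results in Section~\ref{sec:sampling}}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
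We work under $\Pb_y$ and write $s_t=s_t^\Theta$. By (A4), the gradient of $\ln p(t,\cdot|y)$ is bounded on each ball, uniformly in $t$. Since $p(t,\cdot|y)$ has integral one, the density and its gradient are also bounded on each ball, uniformly in $t$. Hence \eqref{eq:reverse} holds, and it extends to $t=T$ by continuity.

\textbf{Step 1}. We shift the noise. For $t\in(t_k,t_{k+1}]$, put $t'=t_{k+1}$ and define
\begin{equation}
\begin{aligned}
u_{T-t}&=\frac{[-f_t+g^2(t)c_t]-[-f_{t'}+g^2(t')s_{t'}]}{g(t)}\\
&=\frac{f_{t'}-f_t+\big(g^2(t)-g^2(t')\big)s_{t'}}{g(t)}+g(t)\,(c_t-s_{t'}).
\end{aligned}
\label{eq:shift}
\end{equation}
The process $u$ is adapted to the filtration of $\bar x$, because $T-t'\le T-t$.

Write $F(\check x_0,\BM)$ for the output of \eqref{eq:sampler}. It is a Borel function of $\check x_0$ and of the $N$ noise integrals. Integrate \eqref{eq:reverse} over $[t_j,t_{j+1}]$ and use the first line of \eqref{eq:shift}. This shows that the points $\bar x_{t_j}$ obey the recursion \eqref{eq:sampler}, with $\BM$ replaced by $\bar\BM+\int_0^\cdot u_t\dd t$. Therefore
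\begin{equation}
x_0=\bar x_T=F\Big(\bar x_0,\ \bar\BM+\int_0^\cdot u_t\dd t\Big).
\label{eq:retrace}
\end{equation}

\textbf{Step 2}. We bound the energy $\mathcal E=\E_y\int_0^T|u_t|^2\dd t$. Put $v_k=\|c_{t_k}-s_{t_k}\|_y$. For $t\in(t_k,t_{k+1}]$, Lemma~\ref{lem:apriori} gives
\[
\|c_t-s_{t'}\|_y\le v_k+\min\big\{\Delta_s,\sqrt{\Berr}\big\},\qquad |g(t)|v_k\le|g(t_k)|v_k+\sqrt{\Berr}\,\omega_g(h).
\]
It also bounds the norm of the fraction in the second line of \eqref{eq:shift} by the first term of \eqref{eq:epsN}. Hence $\|u_{T-t}\|_y\le|g(t_k)|v_k+\varepsilon_N$. By \eqref{eq:loss}, $h\sum_kg^2(t_k)v_k^2=T\ell(\Theta;y)$. The triangle inequality in $L^2(0,T)$ now gives
\begin{equation}
\sqrt{\mathcal E}\le\sqrt T\Big(\sqrt{\ell(\Theta;y)}+\varepsilon_N\Big).
\label{eq:energy}
\end{equation}

\textbf{Step 3}. We change the measure. For $m\ge1$, let $u^m$ equal $u$ until $\int_0^t|u_r|^2\dd r$ reaches $m$, and zero afterwards. Let $X^m$ be the right side of \eqref{eq:retrace} with $u^m$ in place of $u$. By Markov's inequality, $\Pb_y(X^m\ne x_0)\le\mathcal E/m$.

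Since $\int_0^T|u^m_t|^2\dd t\le m$, Novikov's condition holds. By Girsanov's theorem \cite[Chapter~5]{legall},
\[
\mathrm{d}\Pb'=\exp\Big(-\int_0^Tu^m_t\cdot\mathrm{d}\bar\BM_t-\frac12\int_0^T|u^m_t|^2\dd t\Big)\dd\Pb_y
\]
defines a probability measure under which $\bar x_0$ keeps its law $p(T,\cdot|y)$, and $\bar\BM+\int_0^\cdot u^m_t\dd t$ is a Brownian motion independent of $\bar x_0$. So $X^m$ has law $p(T,\cdot|y)Q_\Theta$ under $\Pb'$. Moreover,
\[
\KL(\Pb_y\|\Pb')=\frac12\,\E_y\int_0^T|u^m_t|^2\dd t\le\frac{\mathcal E}2 .
\]
Pinsker's inequality gives
\[
\TV\big(p(T,\cdot|y)Q_\Theta,\ p(0,\cdot|y)\big)\le\TV(\Pb',\Pb_y)+\Pb_y(X^m\ne x_0)\le\frac{\sqrt{\mathcal E}}2+\frac{\mathcal E}m .
\]
Let $m\to\infty$ and apply \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) A Markov kernel does not increase total variation, so replacing $\pi$ by $p(T,\cdot)$ costs at most $\TV(\pi,p(T,\cdot))$. Averaging Lemma~\ref{lem:sampling} over $y$ and using Jensen's inequality gives
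\[
\TV\big(p(T,\cdot)Q_\Theta,\ p(0,\cdot)\big)\le\frac{\sqrt T}2\Big(\sqrt{\ell_N(\Theta)}+\varepsilon_N\Big)
\]
for every $\Theta$. Lemma~\ref{lem:learning} now gives \eqref{eq:sharp}.

(ii) We compare \eqref{eq:sharp} with \eqref{eq:hjw} term by term. The term $\frac12\sqrt{T\ell_{N,S}(\Theta)}$ is at most the last line of \eqref{eq:hjw}, because the square root is subadditive.

Next consider $\frac{\sqrt T}2\varepsilon_N$. The first term of \eqref{eq:epsN} contributes
\[
\tfrac18\sqrt{C_5h}+\tfrac14\sqrt{C_6}\,\omega_\alpha(h)+\tfrac14\sqrt{C_7}\,\omega_g(h).
\]
In the second term, $\omega_g\le\sqrt{\omega_{g^2}}$ because $g$ has constant sign. In the third,
\[
\min\big\{\Delta_s,\sqrt{\Berr}\big\}\le\Berr^{1/4}\Delta_s^{1/2}\le(6\Berr)^{1/4}\Big(\sqrt{C_1\omega_\gamma(h)}+\tfrac12\sqrt{C_2}\,h^{1/4}+\tfrac12\sqrt{C_3h}\Big).
\]
Thus $\frac{\sqrt T}2\varepsilon_N$ is at most the second line of \eqref{eq:hjw}.

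Finally, the third line of \eqref{eq:hjw} equals $\frac12\sqrt{TB_\lambda\Berr}\,(r+w)$, where
\[
r=\Big(\frac{2D\Psi(K)^2}S\Big)^{1/4},\qquad w=\frac{\sqrt3}2\Big(\frac{2\ln(4/\delta)}S\Big)^{1/4}.
\]
We must show $\varepsilon_S\le r+w$, and we may assume $r,w<1$. Then $\sqrt{\ln(1/\delta)/S}\le\frac{2\sqrt2}3w^2\le w$. Also
\[
\Psi(K)^2\ge\ln(1+K)+\frac K{1+K}\ge\ln(1+2K)\ge r\ln\Big(1+\frac{2K}r\Big),
\]
where the last step uses concavity of the logarithm. So the choice $\eta=r/4$ bounds the inner minimum in \eqref{eq:epsS} by $r/4+r^{3/2}/\sqrt2\le r$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The end-to-end bound of \cite{hjw} follows from two facts about the grid loss. It controls the energy needed to steer the sampler along the reversed forward path, and its square root satisfies a sub-Gaussian lower tail bound. The architecture enters only through Lemma~\ref{lem:apriori} and the number of parameters, so the proof applies to any parametrization with such estimates. The consistency theorem for the learning problems in \cite{hjw} is a separate result, which we neither use nor reprove.

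\appendix

\section{Auxiliary proofs}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
\textbf{Step 1}. We bound the forward process. Let $\phi(t)=1+\|x_t\|_y^2$. By It\^o's formula, (A2) and the choice of $C_f$,
\[
\phi'(t)=2\,\E_y[x_t\cdot f_t]+d\,g^2(t)\le3C_f\phi(t)+C_f^2\le4C_f^2\phi(t).
\]
Hence $\phi\le B_{x,2}$. It follows that $\|f_t\|_y\le C_f\sqrt{2B_{x,2}}$ and $C_p\big\|1+|x_t|+|y|\big\|_y\le C_1$. By \eqref{eq:forward} and the Cauchy--Schwarz inequality,
\begin{equation}
\begin{aligned}
\|x_t-x_r\|_y&\le C_f\big(\sqrt{2B_{x,2}T}+1\big)\sqrt{|t-r|}\\
&\le C_f\sqrt{(2B_{x,2}+1)(T+1)|t-r|}\le\tfrac12\sqrt{\Lip_{x,2}|t-r|}.
\end{aligned}
\label{eq:increment}
\end{equation}

\textbf{Step 2}. We bound the network. By (A5) and (A6), $|z^l|\le(1+a/L)|z^{l-1}|+aB_{\mathbf e}/L$. Hence $|z^l|\le\beta(x):=e^a(|x|+aB_{\mathbf e})$ for every $l$. Let $\tilde z^l$ be the states for the parameter $\tilde\Theta$ and the input $(r,\tilde x)$. Changing one factor at a time gives
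\[
|z^l-\tilde z^l|\le\Big(1+\frac aL\Big)|z^{l-1}-\tilde z^{l-1}|+\frac aL\Lip_{\mathbf e}|t-r|+2\Lip_\psi B_\Theta\big(\beta(x)+B_{\mathbf e}\big)\|\Theta-\tilde\Theta\|.
\]
Iterating, we obtain
\begin{equation}
|s_\Theta(t,x)-s_{\tilde\Theta}(r,\tilde x)|\le e^a\Big(|x-\tilde x|+a\,\Lip_{\mathbf e}|t-r|+2L\,\Lip_\psi B_\Theta\big(\beta(x)+B_{\mathbf e}\big)\|\Theta-\tilde\Theta\|\Big).
\label{eq:network}
\end{equation}

\textbf{Step 3}. By Step 1, $\|\beta(x_t)\|_y^2\le B_{s,2}$ and $\|c_t\|_y\le C_1$. These two bounds and \eqref{eq:network} give (i). The first bound in (ii) follows from (A2) and \eqref{eq:increment}. For the second, (A4), \eqref{eq:increment} and \eqref{eq:network} give
\[
\|c_t-c_r\|_y+\|s^\Theta_{t'}-s^\Theta_r\|_y\le C_1\omega_\gamma(h)+\tfrac12(C_p+e^a)\sqrt{\Lip_{x,2}\,h}+\tfrac12C_3h .
\]
This is at most $\Delta_s$, since $(C_p+e^a)^2\le\frac32(C_p^2+2e^{2a})$.
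\end{proof}

The last lemma is used only in Remark~\ref{rem:relation}.

\begin{lemma}[An exact start is incompatible with (A4)]
\label{lem:empty}
Assume (A1)--(A3) and $x_0=y$. Then the growth bound in (A4) cannot hold for all $t\in(0,T]$.
\end{lemma}

\begin{proof}
Suppose it does, and let $t>0$. The vector field $(x-y)\,p(t,x|y)$ and its divergence are integrable, so the divergence has integral zero. Together with Step 1 above, this gives
\[
d=-\E_y\big[(x_t-y)\cdot c_t\big]\le\|x_t-x_0\|_y\,\|c_t\|_y\le\tfrac12C_1\sqrt{\Lip_{x,2}\,t}.
\]
This is false for small $t$.
\end{proof}

\end{document}
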